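\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\allowdisplaybreaks

\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\rf}[1]{\langle #1\rangle}
\newcommand{\mrf}[1]{{?}\langle #1\rangle}
\newcommand{\rec}[1]{\langle\overline{#1}\rangle}
\newcommand{\rt}[2]{\{#1\mid #2\}}
\newcommand{\nul}{\mathsf{null}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\snap}{\mathsf{snap}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\G}{\Gamma}
\newcommand{\Sg}{\Sigma}
\newcommand{\ART}{\textsc{Art}}
\newcommand{\rul}[3]{\dfrac{#2}{#3}\;\mbox{\scriptsize\textsc{#1}}}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{\emph{#1}}\ }
\newcommand{\mycase}[1]{\smallskip\noindent\textbf{Case} \textsc{#1}.\ }

\begin{document}

\title{A Short Soundness Proof for Alias~Refinement~Types, with Corrections}
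\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the soundness theorem of Bakst and Jhala for Alias
Refinement Types (\ART), which turns typing derivations into separation logic
proofs. The original argument ties snapshots to the heap with a second spatial
assertion and must then reconcile that assertion with the types. We use one pure
equation instead, and we justify folding by pruning a derivation. Two lemmas
suffice. The theorem is false exactly as printed, so we prove it with three
corrections, each backed by a counterexample:
(1)~renaming at a fold avoids capture,
(2)~a measure is instantiated through a link only when the link is non-null, and
(3)~the translation does not force the binders of absent locations to be null.
We also use the proof rule for \texttt{unfold} for all four heap annotations.
The result covers every construct of the core calculus, assuming that type
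definitions are closed and that refinements do not mention locations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Refinement types reduce verification to implications between pure formulas.
Mutation threatens this reduction, since one write can falsify a fact about a
whole linked structure. The Alias Refinement Types of Bakst and Jhala~\cite{BJ}
preserve it by letting refinements speak only of immutable \emph{snapshots},
while alias types~\cite{WM} track the heap itself. Their main theorem,
\emph{Typing Translation}, says that a typing derivation yields a separation
logic proof whose pre- and postcondition are the translated typing contexts.

Their proof uses ten lemmas. Several are routine, and most of the weight falls
on snapshots. A type predicate describes the heap twice, once by following the
type definition and once by walking the snapshot and listing its cells. The
folding lemma must therefore build a snapshot while it retypes the heap. A
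further lemma compares the two descriptions, in order to place the snapshot in a
family of pure values on which measures are defined.

Our starting point is that one description is enough. The snapshot of a
structure is a function of its head record and the snapshots of its parts, and
the type definition already has names for all of these. If the type predicate
states this equation, then unfolding and folding amount to eliminating and
introducing an existential quantifier. Measure instantiation becomes
substitution of equals.

This paper contributes:
\begin{itemize}
\item a self-contained proof of Typing Translation, for statements and
  procedures, from one lemma on subtyping and one on folding (\S\ref{sec:sound});
\item counterexamples to the printed statement, which account for the three
  corrections listed in the abstract (\S\ref{sec:printed}).
\end{itemize}
The theorem concerns the corrected core calculus of \S\ref{sec:types}, with
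closed type definitions and location-free refinements. Definitions may be
polymorphic and mutually recursive, may own several cells, and may contain shared
and backward pointers. As in~\cite{BJ}, abstract refinements lie outside the
theorem, and the soundness of separation logic itself is taken as given.

\section{Overview}\label{sec:overview}

\mypara{Linked Lists.}
In \ART, a list consists of a head record named $h$ and a tail named $t$, stored
at a location $k$:
\[
\mathit{list}[A]\ \doteq\ \exists!\,k\mapsto t{:}\mathit{list}[A].\;
  h{:}\rf{\mathit{data}{:}A,\ \mathit{next}{:}\mrf{k}} .
\]
A value of type $\mrf{k}$ is $k$ or $\nul$. A location may itself be $\nul$, in
which case it owns no memory.

\mypara{Snapshots.}
The snapshot of a list pairs each non-null link with the snapshot of its target.
Thus $\snap(h,t)$ is $h$ if $h$ or $h.\mathit{next}$ is null, and
$h[\mathit{next}:=(h.\mathit{next},t)]$ otherwise. Our predicate for a list at
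$\ell$ with snapshot $x$ is
\begin{align*}
\mathit{list}(A;\ell,x)\ \Leftrightarrow\ \exists k,h,t.\ &
  x=\snap(h,t)\ \wedge\ h.\mathit{data}\in A\ \wedge\ h.\mathit{next}\in\{k,\nul\}\\
 &\wedge\ \big(\ell\mapsto h\ *\ (k=\nul\vee \mathit{list}(A;k,t))\big).
\end{align*}

\mypara{Measures.}
Substituting $x=\snap(h,t)$ into the definition of length shows that $\len(x)$
is $0$ if $h$ is null, $1$ if only $h.\mathit{next}$ is null, and $1+\len(t)$
otherwise. This step does not involve the heap. An unfold obtains the equation
from the predicate, and a fold makes it true by its choice of $x$.

\mypara{Folding.}
The remaining issue is that a fold may retype an unreachable part of the heap. A
non-negative head whose link is null folds into $\mathit{list}[\mathit{nat}]$
even if $k$ holds negative numbers. The witness for $k$ must then be $\nul$. When
there are several fields, they must all agree on the witnesses. We therefore
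choose the witnesses once. We cut the folding derivation at every pointer that is
null in the current state, and we set to $\nul$ the locations that the rest of
the derivation never enters.

\section{Type System}\label{sec:types}

We restate the calculus of~\cite{BJ} in its elaborated form, where locations and
heap binders are ghost variables. The differences from the printed rules are
collected in \S\ref{sec:printed}.

\subsection{Types and Snapshots}\label{sec:values}

\mypara{Syntax.}
Primitive types, types and refined types are
\[
b::=\mathit{int}\mid\mathit{bool}\mid\nul\mid\alpha\mid\rf{\ell}\mid\mrf{\ell}
\qquad
\tau::=b\mid\rec{f{:}T_f}\mid C[\ov U]
\qquad
T,U::=\rt{\tau}{p},
\]
where the refinement $p$ calls the value $\nu$. Substituting $\rt bq$ for
$\alpha$ in $\rt\alpha p$ gives $\rt b{q\wedge p}$. A context $\G$ lists bindings
$x{:}T$ and pure guards. A heap type $\Sg$ is a $*$-separated set of bindings
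$\ell\mapsto x{:}T$, with distinct locations $\ell$, distinct \emph{binders} $x$,
and non-primitive $T$. Each constructor has a definition
\[
C[\ov\alpha]\doteq\exists!\,\Sg_C.\ w_0{:}T_0,\qquad
\Sg_C=k_1\mapsto w_1{:}T_1*\dots*k_n\mapsto w_n{:}T_n,
\]
where $T_0$ is a record type. We write $\ov w$ for $w_0,\dots,w_n$.

\mypara{Well-Formedness.}
We assume the following throughout. Program variables, fields, type arguments and
instances of type variables have refined primitive types. Refinements are well
sorted and mention no locations. Type definitions are closed. Programs are in SSA
form, and their expressions contain no ghost variables.

\mypara{Values.}
A \emph{scalar} is an integer, a boolean or $\nul$. Addresses are integers.
Values are built from scalars by records and pairs. Operators and field selection
are extended arbitrarily to total functions.

\begin{definition}[Snapshots]\label{def:snap}
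Fix values for $\ov w$. The \emph{expansion} of $w_i$ replaces each non-null
field $a$ of $w_i$ that $T_i$ declares as a reference to some $k_j$ by the pair of
$a$ and the expansion of $w_j$. A reference back to a cell under expansion is
left alone, and nothing is replaced if $w_i$ is null or $T_i$ is a constructor
type. We write $\snap_C(\ov w)$ for the expansion of $w_0$.
\end{definition}

A \emph{valuation} $\rho$ gives every name a value of its sort. Program variables
and locations range over scalars, and type variables over sets of scalars. A
record binder ranges over $\nul$ and the records of scalars with the fields of
its type. A binder of type $C[\ov U]$ ranges over the \emph{snapshots of $C$},
which are generated inductively from $\nul$ by $\snap_C$. Since
$\snap_C(\nul,\dots,\nul)=\nul$,
\begin{equation}\label{eq:onto}
\text{every snapshot of $C$ equals $\snap_C(\ov w)$ for some values of $\ov w$.}
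\end{equation}

\mypara{Measures.}
A measure is a function on snapshots, defined by a structural recursion
$m(x)=e_m$. Applied to a pair, it reads the second component. Fold and unfold
record the formula $\bigwedge_m m(x)=e_m[\snap_C(\ov w)/x]$. More generally, we
let them record any refinement $\mu(x,\ov w)$ such that
\begin{equation}\label{eq:mu}
x=\snap_C(\ov w)\ \Rightarrow\ \mu(x,\ov w).
\end{equation}

\mypara{Local Contexts.}
For a term $E$, put $\den{\rt\tau p}(E)=p[E/\nu]\wedge\den\tau(E)$. For
$\mathit{int}$, $\mathit{bool}$, $\nul$ and $\alpha$, the formula $\den\tau(E)$ is
membership in the corresponding set. Otherwise,
\begin{align*}
\den{\rf\ell}(E)&=(E=\ell\wedge E\ne\nul), &
\den{C[\ov U]}(E)&=\mathit{true},\\
\den{\mrf\ell}(E)&=(E=\ell\vee E=\nul), &
\den{\rec{f{:}T_f}}(E)&=\big(E=\rec{f{:}E.f}\wedge\textstyle\bigwedge_f\den{T_f}(E.f)\big).
\end{align*}
For primitive $T$ we also regard $\den T$ as a set of scalars. The formula
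$\den\G$ conjoins the guards of $\G$ and $\den T(x)$ for each $x{:}T$ in $\G$. We
write $\G\models p$ if $\den\G\Rightarrow p$ holds under all valuations.

\subsection{Type Rules}\label{sec:rules}

\mypara{Subtyping.}
We have $\G\vdash\rt\tau p\preceq\rt{\tau'}{p'}$ when $\G\models p\Rightarrow p'$
and one of the following holds:
\begin{enumerate}
\item $\tau=\tau'$ is primitive;
\item $\tau$ is $\nul$ or $\rf\ell$, and $\tau'=\mrf\ell$;
\item $\tau=\mrf\ell$, $\tau'=\rf\ell$, and $\G\models p\Rightarrow\nu\ne\nul$;
\item $\tau$ and $\tau'$ are records with the same fields, or applications of the
  same constructor, and their components are related by $\preceq$.
\end{enumerate}
Heap subtyping $\G\vdash\Sg\preceq\Sg'$ is pointwise and keeps locations and
binders.

\mypara{Expressions.}
A constant or well-typed operation $e$ with result type $b$ has type
$\rt b{\nu=e}$. If $x{:}\rt\tau p$ is in $\G$, then $x$ has type $\rt\tau{\nu=x}$.
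The judgment $\G\vdash e:T$ is closed under subtyping, and under adding
$\nu\ne\nul$ to the refinement of a type $\rf\ell$.

\mypara{Heap Folding.}
The judgment $\G\vdash E:T/\Sg\rhd T'/\Sg'$ retypes its \emph{subject} $E$
together with the cells reachable from it.
{\small
\begin{gather*}
\rul{F-Base}
 {\G\vdash T\preceq T'\qquad \text{no location of $\dom\,\Sg'$ occurs in $T$}}
 {\G\vdash E:T/\Sg\rhd T'/\Sg'}
\\[4pt]
\rul{F-Ref}
 {\begin{gathered}
   T\text{ refines }\rf k\text{ or }\mrf k\qquad \G\vdash T\preceq T'\\
   (\den T(E)\wedge E\ne\nul);\G\vdash y:U/\Sg\rhd U'/\Sg'
  \end{gathered}}
 {\G\vdash E:T/(k\mapsto y{:}U*\Sg)\rhd T'/(k\mapsto y{:}U'*\Sg')}
\\[4pt]
\rul{F-Rec}
 {\G\models p\Rightarrow p'\qquad
  \G\vdash y.f:T_f/\Sg\rhd T'_f/\Sg'\ \text{ for each }f}
 {\G\vdash y:\rt{\rec{f{:}T_f}}p/\Sg\rhd\rt{\rec{f{:}T'_f}}{p'}/\Sg'}
\end{gather*}}

\mypara{Schemas.}
A fixed environment $\Phi$ gives each function a schema
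\[
S=\forall\ov\ell,\ov\alpha.\ (\ov{x{:}T})/\Sg_{\mathit{in}}\Rightarrow
  \exists!\,\ov{\ell_o}.\ x_o{:}T_o/\Sg_o .
\]
Its \emph{inputs} are $\ov\ell,\ov\alpha,\ov x$ and the binders of
$\Sg_{\mathit{in}}$. Its other names are \emph{outputs}. An \emph{instance}
$\sigma$ is a well-sorted substitution that sends $\ov x$ to expressions,
$\ov\alpha$ to types, and the remaining names to names. A call assigns its result
variable and the images of the outputs. None of these may occur in the image of
an input.

\mypara{Statements.}
Figure~\ref{fig:stmt} defines $\G,\Sg\vdash s::\G'/\Sg'$. Subscripts show the
ghost variables that a statement assigns. The names assigned by an atomic
statement must be \emph{fresh}, that is, distinct and absent from its input
context and heap type. The operation $\mathsf{Name}(z,-)$ adds $\nu=z.f$ to the
refinement of each field $f$. In \textsc{T-Unfold} and \textsc{T-Fold}, $\theta$
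is $[\ov U/\ov\alpha]$, and the names $\ov k,\ov w$ of the definition may be
renamed within their sorts. In \textsc{T-Fold} they must differ from $\ell$ and
$y$.

\begin{figure}[tp]
{\small
\begin{gather*}
\rul{T-Assign}
 {\G\vdash e:\rt\tau p}
 {\G,\Sg\vdash x=e::x{:}\rt\tau{\nu=e};\G/\Sg}
\\[3pt]
\rul{T-Alloc}
 {\G\vdash e_f:T_f\ \text{ for each }f\qquad T=\mathsf{Name}(z,\rec{f{:}T_f})}
 {\G,\Sg\vdash x=_{\ell,z}\mathtt{alloc}\{\ov{f{:}e_f}\}::
   x{:}\rf\ell;\G/\ell\mapsto z{:}T*\Sg}
\\[3pt]
\rul{T-Rd}
 {\G\vdash x:\rf\ell\qquad \ell\mapsto y{:}\rt{\rec{f{:}T_f}}p\in\Sg\qquad g\in\ov f}
 {\G,\Sg\vdash x'=x.g::x'{:}T_g;\G/\Sg}
\\[3pt]
\rul{T-Wr}
 {\begin{gathered}
   \G\vdash x:\rf\ell\qquad\G\vdash e:\rt\tau q\qquad g\in\ov f\\
   T=\mathsf{Name}(z,\rec{f{:}T_f}[g:=\rt\tau{\nu=e}])
  \end{gathered}}
 {\G,\ \ell\mapsto y{:}\rt{\rec{f{:}T_f}}p*\Sg\vdash x.g=_z e::
   \G/\ell\mapsto z{:}T*\Sg}
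\\[3pt]
\rul{T-Pad}{}
 {\G,\Sg\vdash\mathtt{pad}_{\ell,x}::\G/\ell\mapsto x{:}T*\Sg}
\\[3pt]
\rul{T-Concr}
 {\G\vdash x:\rf\ell\qquad T=\rt\tau p}
 {\G,\ \ell\mapsto y{:}T*\Sg\vdash\mathtt{concr}_z(x)::
   y{:}T;\G/\ell\mapsto z{:}\rt\tau{\nu=y}*\Sg}
\\[3pt]
\rul{T-Unfold}
 {\Sg'=\ell\mapsto w_0{:}\theta T_0*\theta\Sg_C*\Sg}
 {\G,\ \ell\mapsto x{:}\rt{C[\ov U]}p*\Sg\vdash
   \mathtt{unfold}_{\ov k,\ov w}(\ell)::\mu(x,\ov w);\G/\Sg'}
\\[3pt]
\rul{T-Fold}
 {\G\vdash w_0:T/\Sg_1\rhd\theta T_0/\theta\Sg_C\quad\
  \G\vdash\Sg\preceq\Sg'\quad\ T'=\rt{C[\ov U]}{\mu(\nu,\ov w)}}
 {\G,\ \ell\mapsto w_0{:}T*\Sg_1*\Sg\vdash\mathtt{fold}_y(\ell)::
   \G/\ell\mapsto y{:}T'*\Sg'}
\\[3pt]
\rul{T-Call}
 {\sigma\text{ an instance of }\Phi(F)\quad\
  \G\vdash\sigma x_j:\sigma T_j\text{ for each }j\quad\
  \G\vdash\Sg_1\preceq\sigma\Sg_{\mathit{in}}}
 {\G,\ \Sg_1*\Sg\vdash x=_\sigma F(\sigma\ov x)::x{:}\sigma T_o;\G/\sigma\Sg_o*\Sg}
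\\[3pt]
\rul{T-Seq}
 {\G,\Sg\vdash s_1::\G'/\Sg'\qquad\G',\Sg'\vdash s_2::\G''/\Sg''}
 {\G,\Sg\vdash s_1;s_2::\G''/\Sg''}
\\[3pt]
\rul{T-If}
 {\begin{gathered}
   \G\vdash e:\mathit{bool}\quad\ e;\G,\Sg\vdash s_1::\G_1;\G/\Sg_1\quad\
   \neg e;\G,\Sg\vdash s_2::\G_2;\G/\Sg_2\\
   \G_i;\G\vdash\Sg_i\preceq\Sg'\ \text{ and }\ \G_i;\G\vdash x_j:T_j\
   \text{ for $i=1,2$ and each $j$}
  \end{gathered}}
 {\G,\Sg\vdash\mathtt{if}\ e\ \mathtt{then}\ s_1\ \mathtt{else}\ s_2::
   \ov{x{:}T};\G/\Sg'}
\\[3pt]
\rul{T-Ret}
 {\G\vdash e:T_o[e/x_o]\qquad\G\vdash\Sg\preceq\Sg_o[e/x_o]}
 {\G,\ \Sg*\Sg'\vdash\mathtt{return}\ e::S}
\end{gather*}}
\caption{Statement typing}\label{fig:stmt}
\end{figure}

\mypara{Functions.}
The judgment $\G,\Sg\vdash s::S$ types a statement that ends by returning. It is
generated by \textsc{T-Ret}, by \textsc{T-Seq} with $S$ in place of $\G''/\Sg''$,
and by conditionals whose branches both have result $S$ under their guards.
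Finally, $\Phi\vdash F::S$ means
$\ov{x{:}T},\Sg_{\mathit{in}}\vdash\mathit{Body}(F)::S$.

\section{Soundness}\label{sec:sound}

\subsection{Proof Rules}\label{sec:logic}

A heap $H$ is a finite map from addresses to records of scalars. Assertions are
read intuitionistically~\cite{Reynolds}, as in~\cite{BJ}. Hence $\emp$ is
$\mathit{true}$, $P*Q$ implies $P$, and pure conjuncts move freely across $*$. The
logic has the usual frame, consequence, sequence and conditional rules, and these
axioms:
\[
\begin{array}{r@{\ }c@{\ }l}
\{\emp\}&x=e&\{x=e\}\\
\{\emp\}&x=_{\ell,z}\mathtt{alloc}\{\ov{f{:}e_f}\}&
   \{x=\ell\ne\nul\wedge x\mapsto z\wedge z=\rec{f{:}e_f}\}\\
\{x\mapsto\rec{f{:}E_f}\}&x'=x.g&\{x\mapsto\rec{f{:}E_f}\wedge x'=E_g\}\\
\{x\mapsto\rec{f{:}E_f}\}&x.g=_z e&\{x\mapsto z\wedge z=\rec{f{:}E_f}[g:=e]\}\\
\{\exists\ov z.\,P\}&a_{\ov z}&\{P\}\\
\{P[e/x_o]\}&\mathtt{return}\ e&\{P\}
\end{array}
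\]
In the first four, the assigned names are distinct and occur neither in the
precondition nor in the operands, and $g\in\ov f$. In the fifth, $a$ is
\texttt{pad}, \texttt{concr}, \texttt{unfold} or \texttt{fold}. These
\emph{annotations} do nothing at run time, so the proof is free to choose the
ghost values $\ov z$.

\subsection{Translation}

\begin{definition}[Heaps and Type Predicates]\label{def:trans}
Let
\begin{align*}
\At(\ell,x,T)&=
 \begin{cases}
  \den T(x)\wedge\ell\mapsto x&\text{if $T$ refines a record type,}\\
  \den T(x)\wedge C(\ov{\den U};\ell,x)&\text{if $T$ refines $C[\ov U]$,}
 \end{cases}\\
\den{\ell\mapsto x{:}T}&=\big(\ell=\nul\vee\At(\ell,x,T)\big).
\end{align*}
Let $\den\Sg$ be the separating conjunction of its translated bindings, and let
$\den{\G,\Sg}=\den\G\wedge\den\Sg$. The type predicates are the least solution of
\begin{equation}\label{eq:pred}
C(\ov\alpha;\ell,x)\ \Leftrightarrow\
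\exists\ov k,\ov w.\ x=\snap_C(\ov w)\wedge\big(\At(\ell,w_0,T_0)*\den{\Sg_C}\big).
\end{equation}
\end{definition}
We solve \eqref{eq:pred} among the families of predicates that are monotone in
the sets $\ov\alpha$ and in the heap. These families form a complete lattice.
Type variables and predicates occur only positively on the right of
\eqref{eq:pred}, so that side is a monotone map of the lattice to itself, and it
has a least fixed point~\cite{Tarski}. By inspection, the translation commutes
with substitution, where substituting $U$ for $\alpha$ corresponds to
substituting the set $\den U$.

\begin{definition}[Procedures]\label{def:proc}
Let $\mathit{Pre}(S)=\den{\ov{x{:}T},\Sg_{\mathit{in}}}$ and
$\mathit{Post}(S)=\den{x_o{:}T_o,\Sg_o}$. The hypotheses $\den\Phi$ are the triples
\[
\{\sigma\mathit{Pre}(S)\}\ \ x=_\sigma F(\sigma\ov x)\ \
\{x=\sigma x_o\wedge\sigma\mathit{Post}(S)\}
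\]
for each function $F$ and each instance $\sigma$ of $S=\Phi(F)$.
\end{definition}

\subsection{Type Soundness}

\begin{lemma}[Subtyping]\label{lem:sub}
Let $\rho$ satisfy $\den\G$.
\begin{enumerate}
\item Suppose $\G\vdash T\preceq T'$, and let $\rho'$ differ from $\rho$ at most
  on locations. Under $\rho'$ we have $\den T(E)\Rightarrow\den{T'}(E)$ and, for
  non-primitive $T$, $\At(\ell,x,T)\Rightarrow\At(\ell,x,T')$.
\item If $\G\vdash\Sg\preceq\Sg'$, then $\den\Sg\Rightarrow\den{\Sg'}$ under $\rho$.
\item If $\G\vdash e:T$, then $\den T(e)$ holds under $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is by induction on the subtyping derivation. The implications between
refinements hold under $\rho$ for all $\nu$. They mention no locations, so they
also hold under $\rho'$. Under any valuation, $\den{\mrf\ell}$ is the disjoint
union of $\den{\rf\ell}$ and $\{\nul\}$, which settles the primitive cases. For
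records, apply the induction hypothesis to each field. For constructors, it gives
inclusions between the type arguments, and $C$ is monotone in these.

Part 2 applies part 1, with $\rho'=\rho$, to each binding. Part 3 is by induction
on expression typing. Subsumption is part 1, and the other rules hold by the
definitions of $\den\G$ and $\den T$.
\qed
\end{proof}

\begin{lemma}[Folding]\label{lem:fold}
Suppose that $\G\vdash x:T/\Sg\rhd T'/\Sg'$, that
$\ell\notin\dom\,\Sg\cup\dom\,\Sg'$, and that
$\rho,H\models\den\G\wedge(\At(\ell,x,T)*\den\Sg)$. Then
\[
\rho',H\models\At(\ell,x,T')*\den{\Sg'},
\]
where $\rho'$ is $\rho$ with the locations of some $D\subseteq\dom\,\Sg'$ set to
$\nul$.
\end{lemma}
\begin{proof}
Choose disjoint parts $H_k$ of $H$, for $k\in\{\ell\}\cup\dom\,\Sg$, that witness
the hypothesis. Prune the derivation by deleting the folding premise, with its
subderivation, from every \textsc{F-Ref} whose subject is null under $\rho$. Call
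$k$ \emph{live} if some remaining \textsc{F-Ref} for $k$ has a non-null subject.
Let $D$ consist of the locations of $\Sg'$ that are not live.

The subject of a remaining judgment is either a field $E$, or the binder $y$ of a
location $k$ that is $\ell$ or live. Say that the subject \emph{has type $U$} if
$\den U(E)$ holds in the first case, and if $\At(k,y,U)$ holds of $H_k$ in the
second. Every remaining judgment $\Delta\vdash E:U/\Sg_1\rhd U'/\Sg_2$ satisfies
\begin{equation}\label{eq:inv}
\rho\models\den\Delta,\qquad
E\text{ has type $U$ under }\rho,\qquad
D\subseteq\dom\,\Sg_2 .
\end{equation}
Indeed, this holds at the root, and \textsc{F-Rec} passes it to the fields. At an
\textsc{F-Ref} for $k$ with a non-null subject, the new guard is true and the
subject equals $k$. So $k$ is non-null, and its binder has the type that $\Sg$
gives it. The location removed from $\Sg_2$ is $k$, which is live. Thus
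\eqref{eq:inv} passes to the premise.

We claim that in each remaining judgment, $E$ has type $U'$ under $\rho'$.

\mycase{F-Base, F-Ref}
If $U$ mentions no location of $D$, then $E$ still has type $U$ under $\rho'$. By
\eqref{eq:inv}, this covers \textsc{F-Base}. It also covers \textsc{F-Ref} with a
non-null subject. In the one case left, $E$ is null and $U$ refines $\mrf k$, so
the value of $k$ is irrelevant and again $E$ has type $U$ under $\rho'$. Now apply
Lemma~\ref{lem:sub}(1) to the premise $\Delta\vdash U\preceq U'$.

\mycase{F-Rec}
Fields are primitive, so their judgments fall under the previous case. The outer
refinement follows from $\Delta\models p\Rightarrow p'$, and the points-to
assertion is unchanged.

\smallskip
Hence, under $\rho'$, the location $\ell$ and all live locations have their
target types in the disjoint heaps $H_k$. The other locations of $\Sg'$ are null,
so their bindings hold of the empty heap.
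\qed
\end{proof}

\begin{theorem}[Typing Translation]\label{thm:main}
For the corrected calculus of \S\ref{sec:types}, under the well-formedness
assumptions of \S\ref{sec:values}, the following hold in the logic of
\S\ref{sec:logic}.
\begin{itemize}
\item If $\G,\Sg\vdash s::\G'/\Sg'$, then
  $\den\Phi\vdash\{\den{\G,\Sg}\}\ s\ \{\den{\G',\Sg'}\}$.
\item If $\Phi\vdash F::S$, then
  $\den\Phi\vdash\{\mathit{Pre}(S)\}\ \mathit{Body}(F)\ \{\mathit{Post}(S)\}$.
\end{itemize}
\end{theorem}
\begin{proof}
We use induction on typing derivations, taking $\mathit{Post}(S)$ as the
postcondition when the result is $S$. This proves both parts. In each case, let
$P$ and $Q$ be the required pre- and postcondition.

An atomic statement assigns only fresh names, so any part of $P$ can be framed
across it. We always frame $\den\G$, which makes Lemma~\ref{lem:sub} available
both before and after the statement. In particular, a premise $\G\vdash x:\rf\ell$
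gives $x=\ell\ne\nul$, so the binding of $\ell$ reduces to its $\At$ assertion.

\mycase{T-Assign, T-Alloc}
Frame $P$ around the axiom. Lemma~\ref{lem:sub}(3) gives $\den\tau(e)$,
respectively each $\den{T_f}(e_f)$. The equations of the axiom transfer these
facts to $x$, respectively $z.f$. The conjuncts added by $\mathsf{Name}$ translate
to $z.f=z.f$.

\mycase{T-Rd, T-Wr}
The binding of $\ell$ consists of $x\mapsto\rec{f{:}y.f}$ and pure facts, which
include each $\den{T_f}(y.f)$. Apply the axiom to the former and frame everything
else. After a read, $x'=y.g$ gives $\den{T_g}(x')$. After a write, $z.f=y.f$ gives
$\den{T_f}(z.f)$ for $f\ne g$, and $z.g=e$ gives the new type of $g$ by
Lemma~\ref{lem:sub}(3).

\smallskip
For the four annotations it suffices to prove $P\Rightarrow\exists\ov z.\,Q$. So
we fix $\rho,H\models P$ and update $\rho$ at the fresh names $\ov z$, which leaves
$P$ true.

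\mycase{T-Pad}
Set $\ell$ and $x$ to $\nul$.

\mycase{T-Concr}
Set $z$ to $y$. Then $\At(\ell,y,T)$ gives both $\den T(y)$ and the new binding.

\mycase{T-Unfold}
If $\ell$ is non-null, take the witnesses $\ov k,\ov w$ from \eqref{eq:pred}. If
$\ell$ is null, take $\ov w$ from \eqref{eq:onto} and set $\ov k$ to $\nul$. In
both cases the new bindings hold and $x=\snap_C(\ov w)$, so $\mu(x,\ov w)$ holds by
\eqref{eq:mu}.

\mycase{T-Fold}
Set $y$ to $\snap_C(\ov w)$, so that $\mu(y,\ov w)$ holds by \eqref{eq:mu}.
Lemma~\ref{lem:sub}(2) turns $\den\Sg$ into $\den{\Sg'}$. If $\ell$ is null, we are
done. Otherwise, apply Lemma~\ref{lem:fold} to the part $H'$ of $H$ that belongs
to $\ell$ and $\Sg_1$. We obtain
\[
\rho',H'\models\At(\ell,w_0,\theta T_0)*\den{\theta\Sg_C}.
\]
The valuations $\rho'$ and $\rho$ agree on $\ell$, $y$ and $\ov w$, so
\eqref{eq:pred} gives $\rho',H'\models C(\ov{\den U};\ell,y)$. Setting locations to
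$\nul$ can only shrink the sets $\den U$. By monotonicity, the same assertion
holds under $\rho$. Together with $\mu(y,\ov w)$, it is $\At(\ell,y,T')$.

\mycase{T-Call}
By Lemma~\ref{lem:sub}(2,3), $P$ implies $\sigma\mathit{Pre}(S)*\den{\G,\Sg}$, where
$S=\Phi(F)$. Use the hypothesis from $\den\Phi$ with frame $\den{\G,\Sg}$. The
equation $x=\sigma x_o$ transfers the result type to $x$, which gives $Q$.

\mycase{T-Ret}
Discard $\den{\Sg'}$. By Lemma~\ref{lem:sub}(2,3), the rest of $P$ implies
$\mathit{Post}(S)[e/x_o]$, and the axiom applies.

\mycase{T-Seq, T-If}
Combine the induction hypotheses with the sequence or conditional rule. For
\textsc{T-If}, first weaken the postcondition of each branch to $Q$ by
Lemma~\ref{lem:sub}(2,3). The variants with result $S$ need no weakening.
\qed
\end{proof}

\begin{corollary}[Soundness]
In the setting of Theorem~\ref{thm:main}, if $\emptyset,\emp\vdash s::\G/\Sg$,
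then $\den\Phi\vdash\{\mathit{true}\}\ s\ \{\mathit{true}\}$.
\end{corollary}
\begin{proof}
The precondition $\den{\emptyset,\emp}$ is $\mathit{true}$. Weaken the
postcondition.
\qed
\end{proof}

\section{Related Work}

\mypara{Alias Refinement Types.}
The only earlier proof that we know is in the appendix of~\cite{BJ}. The calculus,
most of the translation, and the plan of an induction supported by subtyping and
folding lemmas all come from there. So does the use of $\nul$ as the witness for
an unreachable location. What we change is the snapshot conjunct of the type
predicate and the proof of the folding lemma. This removes the snapshot types,
the function \textsf{Walk} and its assertion, the construction of snapshots during
folding, and the lemma that compares the two descriptions of the heap. \ART{}
itself takes fold and unfold from Walker and Morrisett~\cite{WM}, and measures
from Kawaguchi, Rondon and Jhala~\cite{KRJ}.

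\mypara{Snapshots.}
Computing the abstract value of a structure from those of its parts is an old
idea. It underlies the list predicates of Reynolds~\cite{Reynolds}, the predicate
snapshots of Smans, Jacobs and Piessens~\cite{SJP}, and the outputs of resource
predicates in CN~\cite{CN}. Equation~\eqref{eq:pred} applies this idea to the
type definitions of \ART.

\mypara{Refinements and Ownership.}
RefinedC~\cite{RefinedC} interprets refined ownership types in separation logic,
in the style that Timany et al.~\cite{TKDB} describe. ConSORT~\cite{ConSORT} and
Flux~\cite{Flux} are proved sound against operational semantics, and Li et
al.~\cite{Li} mechanize a Hoare logic with separation types. These results concern
other calculi, and our proof uses none of them.

\appendix
\section{Relation to the Printed System}\label{sec:printed}

This appendix compares our statement with that of~\cite{BJ}. The proof of
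Theorem~\ref{thm:main} does not depend on it.

\subsection{Corrections}

\mypara{Renaming at a Fold.}
The printed base rule for folding compares the locations of $T$ with the
\emph{source} heap type, and the permitted renamings of a definition are left
unspecified. Allowing all of them is unsound. Allocate
$\rf{\mathit{data}{:}{-1},\mathit{next}{:}\nul}$ at $k$, and then
$\rf{\mathit{data}{:}0,\mathit{next}{:}k}$ at $\ell$. Fold $\ell$ with
$\Sg_1=\emp$, renaming the tail location to $k$. The printed rule yields a
$\mathit{list}[\mathit{nat}]$ whose second element is $-1$.

We therefore read the renaming as capture-avoiding, so that locations of $\Sg_C$
outside $\Sg_1$ are fresh. Since \textsc{F-Ref} removes the same location from
both heap types, every target location throughout the derivation is then a source
location or fresh. Hence the printed premise implies that of our \textsc{F-Base}.

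\mypara{Measures at Null Links.}
The printed fold rule evaluates $e_m$ on the head record, whose links are bare
addresses. The examples of~\cite{BJ} show the intent, which is to replace a link
by the binder of its target, as in $\len(y)=1+\len(t)$. This needs a guard. A
field of type $\mrf k$ may be null while $k$ holds a one-element list $t$. The
folded list then has length $1$, whereas $1+\len(t)=2$. Evaluating $e_m$ at
$\snap_C(\ov w)$ supplies the guard.

One can also keep the equation $\len(y)=1+\len(t)$ for every non-null head, by
letting Definition~\ref{def:snap} expand null references too. Our proof uses only
\eqref{eq:onto} and \eqref{eq:mu}, so it applies unchanged. In that variant,
$\len$ counts a detached tail.

\mypara{Binders of Absent Locations.}
The printed translation of $\ell\mapsto x{:}T$ has the extra clause
$\ell=\nul\Rightarrow x=\nul$. With this clause the theorem fails, even without
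capture or measures. Define
\[
C\doteq\exists!\,k\mapsto t{:}\rf{v{:}\rt{\mathit{int}}{\mathit{false}}}.\ h{:}T,
\qquad T=\rf{d{:}\rt{\mathit{int}}{\nu=t.v}}.
\]
The predicate for $C$ forces $k=\nul$. The clause then forces $t=\nul$, which
leaves at most one value for the field $d$. Now take the context $x{:}\rf\ell$ and
the heap type $\ell\mapsto h{:}T*k\mapsto t{:}\rf{v{:}\mathit{int}}$. Their
translation allows any integer in $d$. Since $T$ mentions no location, the base
rule folds $\ell$ into $C$. A fold leaves the heap unchanged, so the translated
triple is invalid.

No typing rule consults the clause, so dropping it loses no typable program. It
can also be kept for definitions such as $\mathit{list}$.

\begin{proposition}
Suppose that no refinement in a type definition mentions $w_1,\dots,w_n$. Then
Theorem~\ref{thm:main} also holds when every translated binding, including those
in \eqref{eq:pred}, carries the clause $\ell=\nul\Rightarrow x=\nul$.
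\end{proposition}
\begin{proof}
We check the clause in the proof of Theorem~\ref{thm:main}. Subtyping preserves
it, and a call obtains it from $\mathit{Post}(S)$. Allocation, writing and
concretization bind non-null locations, and padding chooses a null binder.
Unfolding obtains it from \eqref{eq:pred} if $\ell$ is non-null. Otherwise
$x=\nul$, and we take all of $\ov w$ null. Folding a null location has $w_0=\nul$,
and hence $y=\nul$.

When folding a non-null location, fix $\ov\alpha$ as the sets $\ov{\den U}$ under
$\rho'$. Among the witnesses for \eqref{eq:pred}, replace $w_j$ by $\nul$ whenever
$k_j$ is null. No refinement of the definition mentions these $w_j$. Nor does
$\snap_C$ read them, because it starts at $\ell$ and follows only non-null
references, each of which equals its declared location. So the rest of the body
of \eqref{eq:pred} remains true.
\qed
\end{proof}

\subsection{Other Differences}

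\mypara{Type Predicates.}
In place of our equation, the predicate of~\cite{BJ} asserts that the cells
recorded in $x$ lie in the heap. Its stated purpose is to make $x$ the complete
snapshot at $\ell$, although the bare head record satisfies it too. Our equation
has exactly the stated meaning. By induction on the least solution of
\eqref{eq:pred}, each $w_j$ with $k_j$ non-null is the record or complete snapshot
at $k_j$. Each non-null link equals its $k_j$. So $\snap_C(\ov w)$ is the value
obtained by following the links from $\ell$ in the heap.

\mypara{Proof Rules.}
Our annotation axiom is the printed axiom for \texttt{unfold}. The printed axioms
for the other three annotations follow from it. The general form is needed,
because the printed axiom for \texttt{concr} handles only records, and the one for
\texttt{fold} forbids the postcondition to mention the new binder. We use
procedure specifications at their instances, as the original proof does.

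\mypara{Type Rules.}
Our \textsc{F-Ref} merges the two printed rules for references and drops the
premise for a null pointer. It always supplies the non-null guard, and it names a
field by the term $y.f$. Records may carry outer refinements, and we keep only the
well-formedness conditions stated in \S\ref{sec:types}. These changes only admit
more derivations. The printed well-formedness rules do not fully enforce that
definitions are closed and that refinements mention no locations. We assume both,
and the original proof also relies on the second. Returns are in tail position, as
they are in that proof. Finally, the printed function rule concretizes non-null
parameters on entry. We count these steps as \texttt{concr} annotations at the
start of the elaborated body.

\end{document}
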